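\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\err}{err}

\title{A Short Proof of Approximate Identifiability\\ in the Presence of Unobserved Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of recovering the posterior of a discrete unobserved confounder ($Z$) from the joint law of the covariates ($X$) and one proxy ($S$). Prashant, Khatami, Ribeiro and Salimi proved that, if the proxy has full rank and each latent class has posterior probability at least $\eta>1/2$ somewhere, then $P(Z\mid X)$ is determined up to a relabeling and an error $O\big(\frac{1-\eta}{2\eta-1}\big)$. Their proof approximates a change-of-basis matrix, entry by entry, by a permutation matrix. We give a self-contained proof of about half a page, which proves a one-sided inequality between posteriors and applies it in both directions. The shorter argument also gives more. The implied constant, previously linear in the number of classes, becomes $2$. For $\eta>3/4$ the error is at most $1-\eta$, and this is optimal.
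\end{abstract}

\section{INTRODUCTION}

In this paper, we revisit the identifiability theorem behind the out-of-distribution (OOD) method of \citet{prashant}. In their setting, a hidden variable ($Z$) influences the covariates ($X$) and the label ($Y$), and its distribution changes between training and testing. Their method corrects for the change by reweighting the posterior $P(Z\mid X)$, which must be learned from $X$ and a proxy ($S$). Their main theorem (Theorem 1 there) justifies this step: two admissible models with the same law of $(X,S)$ have nearly the same posterior, up to the names of the classes.

The original proof, the only one known to us, studies the matrix $A$ that carries one posterior to the other. It computes the column sums of $A$, bounds every entry from both sides, and finds a large entry in every row. It then counts the large entries in each column, uses the column sums to control the remaining entries, and converts these estimates into a bound on the posteriors. Summing entrywise errors down a column costs a factor of order $n_z$, the number of classes.

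We compare the posteriors directly. Let $p_i$ and $q_j$ be the class posteriors of the two models, viewed as functions of $x$. By checking an affine function at two points, we find for each $i$ an index $j$ such that
\[
q_j\le p_i+(1-\eta)\quad\text{everywhere.}
\]
The hypotheses are symmetric in the two models, so the same holds with $p$ and $q$ exchanged. Composing the two inequalities produces both the permutation and the two-sided bound.

\textbf{Contributions.} We prove the theorem of \citet{prashant} under its original hypotheses, for all $n_z$ and all $\eta\in(\frac12,1]$, including the uniqueness of $n_z$. The complete proof is Appendix~\ref{app:main}, and it relies on no outside result beyond basic linear algebra. Its bounds do not depend on $n_z$. A separate example shows that it gives the exact worst-case error when $\eta>\frac34$.

\section{RELATED WORK}

\paragraph{Proxy Methods}
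\citet{miao} identify causal effects from two proxies under a rank condition. \citet{alabdulmohsin} and \citet{tsai} use proxies to adapt to a shift in a latent variable, and \citet{rahiminasab} allow proxies that cannot distinguish all latent values. The closest work is \citet{prashant}. We take from it the statement, the linear relation between the two posteriors, and the idea of constraining the extreme coefficients of that relation by evaluating it at points of high posterior probability. What we add is the one-sided comparison, which makes the rest of the matrix analysis unnecessary.

\paragraph{Separable Factorizations}
The case $\eta=1$ corresponds to the separability, or anchor, condition for nonnegative matrix factorization \citep{donoho,arora}. \citet{roberts} and \citet{bonnet} use such conditions to recover latent classes from several unlabeled domains. With exact anchors, a standard uniqueness argument plays the anchors of each factorization against the other; see, for example, \citet[Theorem 2.1]{mao}. Our use of symmetry is a quantitative form of that idea.

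\paragraph{Approximate Separability}
\citet{barbarino} bound the error of minimum-volume factorization for noisy data, including nearly separable data, under a scattering condition. Their bounds depend on the rank and on the conditioning of the factors. \citet[Theorem 12]{zhao} treat approximate anchors under a lower bound on the angles between extreme rays. Neither condition is assumed here, and we use neither result.

\section{NOTATION AND PROBLEM FORMULATION}

\paragraph{Notation}
Write $[n]=\{1,\dots,n\}$. The covariate $X$ has support $\cX$, the proxy $S$ takes values in $[n_s]$, and the confounder $Z$ takes values in $[n_z]$. A \emph{model} is a joint law of $(X,S,Z)$. For two models $P$ and $Q$ with the same law of $X$, define functions on $\cX$ by
\[
p_i(x)=P(Z=i\mid X=x),\qquad q_j(x)=Q(Z=j\mid X=x).
\]
Each family is nonnegative and sums to one. Like \citet{prashant}, we read identities between conditional probabilities as holding at every point of $\cX$. Appendix~\ref{app:discussion} covers the almost-everywhere reading.

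\paragraph{Identification Task}
Only the law of $(X,S)$ is observed. Given $P(X,S)=Q(X,S)$, we ask whether the two models have the same number of classes, and whether some permutation $\pi$ of the classes has small error
\[
\err(\pi)=\max_{i\in[n_z]}\ \sup_{x\in\cX}\big|P(Z=i\mid X=x)-Q(Z=\pi(i)\mid X=x)\big|.
\]
The multi-source task of \citet{prashant} is covered by letting the source index play the role of $S$.

\section{THEORY}

We first recall the three hypotheses of \citet{prashant}. We then state their theorem with explicit constants and show that the bound is sharp for $\eta>\frac34$.

\subsection{Assumptions}

\begin{assumption}[Structural Constraints]\label{as:ci}
$S\perp X\mid Z$.
\end{assumption}

With $M_{is}=P(S=s\mid Z=i)$, this gives
\begin{equation}\label{eq:factor}
P(S=s\mid X=x)=\sum_{i}M_{is}\,p_i(x).
\end{equation}

\begin{assumption}[Proxy Distribution Rank]\label{as:rank}
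The $n_z\times n_s$ matrix $M$ has rank $n_z$.
\end{assumption}

\begin{assumption}[Weak Overlap]\label{as:overlap}
For a given $\eta\in(\frac12,1]$, every class $i$ has a point $x\in\cX$ with $p_i(x)\ge\eta$.
\end{assumption}

We call such a point an \emph{anchor} of $p_i$. At an anchor of $p_i$, every other class of the same model has posterior at most $1-\eta$.

\paragraph{Discussion}
The original first assumption is the Markov property for a causal graph. It implies Assumption~\ref{as:ci}, which is all that we need from it. The other two assumptions are unchanged. The anchors of $P$ and the anchors of $Q$ may be different points.

\subsection{Identifiability}

\begin{theorem}[Approximate Identifiability]\label{thm:main}
Let $P$ and $Q$ satisfy Assumptions~\ref{as:ci}--\ref{as:overlap} with the same $\eta\in(\frac12,1]$, and let $P(X,S)=Q(X,S)$. Then the two models have the same number $n_z$ of classes, and some permutation $\pi$ of $[n_z]$ satisfies
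\[
\err(\pi)\le 2\cdot\frac{1-\eta}{2\eta-1}.
\]
If $\eta>\frac34$, then $\pi$ can be chosen so that $\err(\pi)\le1-\eta$.
\end{theorem}

\paragraph{Proof Sketch}
The $p_i$ and the $q_j$ span the same space of functions. We bound a combination $f=\sum_r a_rq_r$ above and below using only its largest and smallest coefficients. Three short steps follow.
\begin{enumerate}
\item \textbf{Number of classes}: Taking $f=0$ shows that the $q_j$ are a basis.
\item \textbf{One-sided comparison}: Taking $f=p_i$ gives $q_{\pi(i)}\le p_i+1-\eta$, where $\pi(i)$ is the index of the largest coefficient.
\item \textbf{Symmetry}: Exchanging the models gives a map $\sigma$ in the other direction. For $\eta>\frac34$, evaluation at an anchor shows that $\sigma$ inverts $\pi$. For smaller $\eta$, the claimed bound is at least $1$.
\end{enumerate}
Appendix~\ref{app:main} gives every detail. Exact anchors give exact recovery.

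\begin{corollary}[Full Identifiability]\label{cor:exact}
If $\eta=1$ in Theorem~\ref{thm:main}, then $p_i=q_{\pi(i)}$ for all $i$.
\end{corollary}

The next proposition is not needed for the theorem. It shows that the bound $1-\eta$ cannot be lowered, and that this sharper bound does require a restriction on $\eta$.

\begin{proposition}\label{prop:sharp}
There are pairs of models satisfying the hypotheses of Theorem~\ref{thm:main} as follows.
\begin{enumerate}
\item[(a)] For each $n_z\ge2$ and $\eta\in(\frac12,1]$, a pair with $\err(\pi)\ge1-\eta$ for every $\pi$.
\item[(b)] For $n_z=3$ and $\eta=\frac35$, a pair with $\err(\pi)\ge\frac12>1-\eta$ for every $\pi$.
\end{enumerate}
\end{proposition}

The examples are in Appendix~\ref{app:sharp}.

\section{CONCLUSION}

Approximate identifiability from one proxy follows from a single one-sided inequality and the symmetry of the hypotheses. For $\eta>\frac34$, the worst-case error is exactly $1-\eta$ for every $n_z\ge2$. For $\eta\le\frac34$, it lies between $1-\eta$ and $1\le4(1-\eta)$. We have not determined its exact value in that range, or the smallest threshold that can replace $\frac34$.

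\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{PROOFS}

\subsection{Proof of Theorem 1}\label{app:main}

\begin{proof}
Put $\delta=1-\eta$, so that $0\le\delta<\eta$. The columns of $M$ span $\mathbb R^{n_z}$, so by \eqref{eq:factor} the $p_i$ have the same linear span as the observed functions $x\mapsto P(S=s\mid X=x)$. So do the $q_j$, and hence $\spn\{p_i\}=\spn\{q_j\}$.

Consider any combination $f=\sum_r a_rq_r$. Let $a_j$ be a largest coefficient and $a_k$ a smallest one, and define the nondecreasing affine function $\ell(t)=ta_j+(1-t)a_k$. Since the $q_r$ are nonnegative and sum to one,
\begin{equation}\label{eq:sandwich}
\ell(q_j)\le f\le\ell(1-q_k)\qquad\text{on }\cX.
\end{equation}

\medskip\noindent\textbf{1. Number of classes.}
Suppose $f=0$. Evaluating \eqref{eq:sandwich} at anchors of $q_j$ and $q_k$ gives $\ell(\eta)\le0\le\ell(\delta)$. As $\delta<\eta$, this forces $\ell\equiv0$, so all the coefficients vanish. Thus the $q_j$, and likewise the $p_i$, form a basis of the common span, and the two families have the same size.

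\medskip\noindent\textbf{2. One-sided comparison.}
Now take $f=p_i$ and set $\pi(i)=j$. The upper bound in \eqref{eq:sandwich} gives
\[
\ell(\delta)\ge0\quad\text{(at an anchor of $q_k$)},\qquad
\ell(1)\ge1-\delta\quad\text{(at an anchor of $p_i$)}.
\]
So $\ell(t)\ge t-\delta$ at both ends of $[\delta,1]$, and therefore on the whole interval. Where $q_j\ge\delta$, we get $p_i\ge\ell(q_j)\ge q_j-\delta$. Elsewhere, $p_i\ge0>q_j-\delta$. Hence
\begin{equation}\label{eq:forward}
q_{\pi(i)}\le p_i+\delta\qquad\text{on }\cX,\text{ for every }i.
\end{equation}

\medskip\noindent\textbf{3. Symmetry.}
Exchanging $P$ and $Q$ gives a map $\sigma$ with
\begin{equation}\label{eq:backward}
p_{\sigma(j)}\le q_j+\delta\qquad\text{on }\cX,\text{ for every }j.
\end{equation}
Let $\delta<\frac14$ and $i'=\sigma(\pi(i))$. By \eqref{eq:forward} and \eqref{eq:backward}, $p_{i'}\le p_i+2\delta$. If $i'\ne i$, then at an anchor of $p_{i'}$ this gives $1-\delta\le3\delta$, a contradiction. So $\sigma(\pi(i))=i$ for all $i$, and $\pi$ is a permutation. Now \eqref{eq:forward}, together with \eqref{eq:backward} at $j=\pi(i)$, says that
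\[
\err(\pi)\le\delta=1-\eta\le2\cdot\frac{1-\eta}{2\eta-1}.
\]
If instead $\delta\ge\frac14$, every permutation has error at most $1\le\frac{2\delta}{1-2\delta}=2\cdot\frac{1-\eta}{2\eta-1}$.
\end{proof}

\subsection{Proof of Corollary 1}

\begin{proof}
At $\eta=1$, Theorem~\ref{thm:main} gives $\err(\pi)=0$.
\end{proof}

\subsection{Proof of Proposition 1}\label{app:sharp}

\begin{proof}
(a) Let $C$ be the cyclic shift matrix on $[n_z]$ and let $T=\eta I+(1-\eta)C$. This stochastic matrix is invertible, since $Tv=0$ implies $\eta\|v\|_\infty=(1-\eta)\|v\|_\infty$ and hence $v=0$. Draw $X$ uniformly from $[n_z]$, and draw $S$ from row $X$ of $T$. Set $Z=X$ under $P$, and $Z=S$ under $Q$.

In both models $S\perp X\mid Z$, and the proxy matrices are $T$ and $I$. The posteriors are $p_i(x)=\mathbf 1\{x=i\}$ and $q_j(x)=T_{xj}$, so Assumption~\ref{as:overlap} holds. Finally, $p_1(1)=1$, whereas $q_j(1)\le\eta$ for all $j$.

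(b) Let $X$ be uniform on $[4]$. Draw $Z$ given $X$ from the following posteriors, which as row vectors satisfy $q(x)=p(x)B$:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|cc}
x&p(x)&q(x)\\ \hline
1&(\frac35,0,\frac25)&(\frac35,0,\frac25)\\
2&(0,\frac35,\frac25)&(0,\frac35,\frac25)\\
3&(0,0,1)&(\frac12,\frac12,0)\\
4&(\frac12,\frac12,0)&(\frac16,\frac16,\frac23)
\end{array}
\qquad\qquad
B=\begin{pmatrix}
\frac23&-\frac13&\frac23\\
-\frac13&\frac23&\frac23\\
\frac12&\frac12&0
\end{pmatrix}.
\]
Let $J$ be the $3\times3$ all-ones matrix. Draw $S$ from $Z$ alone, using the proxy matrices $M_Q=(I+J)/4$ and $M_P=BM_Q=(B+J)/4$. Both are stochastic. Both are invertible, since $\det(I+J)=4$ and $\det B=-\frac23$. The laws of $(X,S)$ agree because $p(x)M_P=q(x)M_Q$. The table shows that Assumption~\ref{as:overlap} holds with $\eta=\frac35$, and that $p_3(3)=1$ whereas $q_j(3)\le\frac12$ for all $j$.
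\end{proof}

With a constant label $Y$ adjoined, all of these models are Markov for the proxy graph of \citet{prashant}. The examples therefore also apply under the original form of Assumption~\ref{as:ci}.

\section{DETAILED DISCUSSION ON THE PROOF}\label{app:discussion}

Table~\ref{tab:compare} sets our argument beside Appendix A.1 of \citet{prashant}. The coefficients of $p_i$ in our Step 2 form row $i$ of their matrix $A$.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
 & \textbf{Ours} & \textbf{Original proof}\\
\midrule
Largest coefficient of a row & at least $\eta$ & at least $\eta$\\
Other coefficients & $\ell(\delta)\ge0$ & two-sided bounds, refined by column\\
Column sums of $A$ & not used & derived, then used twice\\
Why $\pi$ is a permutation & $\sigma$ inverts it & counting large entries in each column\\
From coefficients to posteriors & immediate from \eqref{eq:sandwich} & a final triangle inequality\\
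Range where any permutation is used & $\eta\le3/4$ & $\eta\le(n_z+1)/(n_z+2)$\\
Constant multiplying $\frac{1-\eta}{2\eta-1}$ & $2$ & $n_z+3$\\
\bottomrule
\end{tabular}
\caption{The two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

\paragraph{Number of classes}
The original statement gives both models the same $n_z$. Under that reading, Step 1 can be omitted, since Step 3 shows that $\pi$ is injective. We include it because the original proof also asserts that $n_z$ is unique. That assertion needs the posteriors to be linearly independent, which does not follow from the rank of $M$ alone: if $X$ is independent of $Z$, all the posteriors are constant. Step 1 obtains the independence from weak overlap.

\paragraph{Null sets and unattained maxima}
Suppose that conditional probabilities are defined only almost everywhere, and that Assumption~\ref{as:overlap} is read as a lower bound on essential suprema. Remove from $\cX$ the null set on which any of the finitely many pointwise relations used above fails. For each $\eta'\in(\frac12,\eta)$, the remaining set contains anchors at level $\eta'$, so the proof applies with $\eta'$. There are finitely many permutations, so one of them serves along a sequence $\eta'\uparrow\eta$. Passing to the limit gives Theorem~\ref{thm:main} with essential suprema. The same limit handles ordinary suprema that are not attained.

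\end{document}
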